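# Diffusion Maps on a Single Trajectory: Learning Below the Connectivity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what the diffusion map computes when its input is one densely sampled trajectory of a Langevin diffusion on the torus of dimension $d\ge5$. Let $T$ be the time horizon, $p$ the invariant density, and $T^{-\beta}$ the width of the Gaussian kernel. For $\beta<1/(d-2)$, the spectrum has the limit known from independent samples. For $1/(d-2)<\beta<1/(d-4)$, independent samples would almost all be isolated, yet the eigenvalues and eigenvectors still converge. The limit is a different operator, $-p^{-1}\nabla\cdot(p^2\nabla)$, and it does not depend on the quadratic form used in the kernel. For $\beta>1/(d-4)$, the first $T^{1-\gamma}$ diffusion coordinates are asymptotically uncorrelated with the latent state, for every $\gamma>0$. For $\beta>2/(d-4)$, the leading ones are cosines of time. As an application, one reweighting of the graph learns the eigenvalues and eigenfunctions of the generator in both of the first two phases.

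## 1 Introduction

Data-driven methods for dynamical systems look for a few coordinates in which a time series has simple dynamics. In the dynamic factor model of Baker, Capponi and Sidaoui (2025), henceforth BCS, covariates and responses are unknown functions of a latent Langevin diffusion. The factors are the leading eigenvectors of a diffusion map built from a single trajectory.

The method presumes that these eigenvectors approximate eigenfunctions of an operator on the latent space. BCS support this with a concentration inequality for one row of the graph Laplacian applied to one function. This leaves open when the eigenvectors converge, and to what.

To be concrete, let
$$d\theta_t=-\nabla U(\theta_t)\,dt+\sqrt2\,dW_t$$
on $\mathbb T^d$, with invariant density $p=e^{-U}$ and generator $\mathscr L=\Delta-\nabla U\cdot\nabla$. We sample $\theta$ on $[0,T]$, finely enough that consecutive samples lie within the kernel width $\sqrt\varepsilon=T^{-\beta}$. Let $\mathbf P$ be the row-normalized Gaussian kernel matrix. Our main result, Theorem 4.1, is the following phase diagram for $d\ge5$.

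| Phase | Range | Leading eigenvectors of $\mathbf P$ |
|---|---|---|
| Dense | $\beta<\frac1{d-2}$ | eigenfunctions of $p^{-2}\nabla\cdot(p^2\nabla)$ |
| Sparse | $\frac1{d-2}<\beta<\frac1{d-4}$ | eigenfunctions of $p^{-1}\nabla\cdot(p^2\nabla)$ |
| Blind | $\beta>\frac1{d-4}$ | uncorrelated with the state |
| Temporal | $\beta>\frac2{d-4}$ | $\cos(k\pi t/T)$ |

There are three consequences.

1. Temporal dependence helps. With $N$ independent samples, the kernel width cannot go polynomially below $N^{-1/d}$. With $N$ consecutive samples, it can go down to $N^{-1/(d-2)}$, and this exponent is sharp.
2. Between these two widths the algorithm converges to a different operator, whose metric is set by the dynamics and not by the kernel.
3. A single reweighting recovers $\mathscr L$ on both sides of the transition (Theorem 5.1).

### 1.1 The Sparse Phase

Here is the heuristic picture. When $d\ge5$, the trajectory rarely returns to its recent past, so the kernel graph along it behaves like a wire of constant resistivity. Near a point $x$, the wire touches other parts of itself at a rate of roughly $T\varepsilon^{(d-4)/2}p(x)$ per unit time. In the sparse phase these contacts are frequent in time, although almost no sample takes part in one.

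The contacts form a network that is locally a four-regular tree. A random walk escapes along the tree at constant speed, and positions in the latent space form a Brownian motion indexed by the tree. The walk therefore diffuses in the metric of $\theta$. Conductivity is proportional to the density $p^2$ of contacts, and mass to the density $p$ of wire.

A local limit alone cannot determine the low spectrum, because it does not detect bottlenecks. We combine a quantitative tree approximation with a Poincaré inequality that holds for all functions on the graph.

Section 2 discusses earlier work, and Section 3 gives the setting and basic estimates. Section 4 proves the phase diagram, Section 5 applies it to factor models, and Section 6 concludes. The appendix contains the tree computation.

## 2 Related Literature

Diffusion maps are due to Coifman and Lafon (2006), and their anisotropic version to Singer and Coifman (2008). Shnitzer, Talmon and Slotine (2020) combined them with Kalman filtering.

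For independent samples, spectral convergence is well understood; see García Trillos and Slepčev (2018), García Trillos et al. (2020), and Wormell and Reich (2021). Armstrong and Venkatraman (2023) reach the percolation threshold, where $N\varepsilon^{d/2}$ is of order one. In our sparse phase, $N\varepsilon^{d/2}$ tends to zero polynomially. For trajectories, the pointwise inequality of BCS (Theorem 4.3) resolves the Laplacian only when $\beta<1/(d+2)$. Our treatment of the dense phase follows the variational method of García Trillos and Slepčev.

The closest probabilistic work concerns random walk traces. Croydon (2009) showed that the range of one walk in $d\ge5$ behaves as a homogeneous wire, and Subsection 4.2 adapts this idea. For random interlacements, Procaccia, Rosenthal and Sapozhnikov (2016) prove an invariance principle at fixed intensity. Hernández-Torres, Procaccia and Rosenthal (2023) identify the distance between contacts as the scale governing chemical distance at low intensity; see also Hernández-Torres et al. (2026). Here the intensity is inhomogeneous and tends to zero as the volume grows, and we must control the whole bottom of the spectrum. Our use of a reversible walk to compute an effective energy is in the spirit of Kipnis and Varadhan (1986).

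That serial correlation can create spurious structure is known from Theiler (1986). Onatski and Wang (2021) find cosine factors in the principal components of nonstationary panels. Our last two phases locate the analogous failure for diffusion maps of a stationary process.

## 3 Preliminaries

All limits are taken as $T\to\infty$. We use the following notation.

| Notation | Meaning |
|---|---|
| $A\lesssim B$ | $A\le T^{o(1)}B$, with a deterministic and uniform $o(1)$ |
| $A\approx B$ | $A\lesssim B\lesssim A$ |
| negligible | smaller than every power of $T$ |
| w.o.p. | outside an event of negligible probability |
| w.h.p. | with probability tending to one |
| $\langle\psi,\psi'\rangle_N$ | $N^{-1}\sum_i\psi_i\psi_i'$, with norm $\Vert\cdot\Vert_N$ |
| $f(x)$ | the vector $(f(x_i))_{i\le N}$ |

### 3.1 Dynamical System Setting

**Assumption 1 (Langevin Diffusion).** We have $d\ge5$ and $U\in C^\infty(\mathbb T^d)$, and $\mu=p\,dx=e^{-U}dx$ is a probability measure. The process $\theta$ is stationary.

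The samples are $x_i=\theta_{i\tau}$ for $1\le i\le N$, and $T=N\tau$.

**Assumption 2 (Dense Sampling).** For some $\beta>0$ we have $\sqrt\varepsilon=T^{-\beta+o(1)}$. Moreover, $\varepsilon/(\tau\log T)\to\infty$ and $\varepsilon/\tau=T^{o(1)}$.

A more finely sampled record can be thinned to this rate.

### 3.2 Data-Driven Embedding

Fix a positive definite matrix $\mathbf C$ and a smooth function $w>0$. Taking the shortest representative of $x_i-x_j$, set
$$K_{ij}=\exp\Big(-\frac{(x_i-x_j)^\top\mathbf C^{-1}(x_i-x_j)}{2\varepsilon}\Big),\qquad \mathbf W_{ij}=K_{ij}\sqrt{w(x_i)w(x_j)} .$$
Let $\mathbf D$ be the diagonal matrix of row sums, and put
$$\mathbf P=\mathbf D^{-1}\mathbf W,\qquad \mathcal E(\psi)=\sum_{i<j}\mathbf W_{ij}(\psi_i-\psi_j)^2 .$$
BCS analyze the case $w=1$, $\mathbf C=I$. A general $\mathbf C$ models a misspecified metric. We write $\hat\lambda_0\le\hat\lambda_1\le\cdots$ and $\psi_0,\psi_1,\dots$ for the eigenpairs of $I-\mathbf P$ or of $\mathbf D-\mathbf W$, with $\|\psi_k\|_N=1$.

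**Definition 3.1.** The matrix *converges spectrally at scale $c_T$* to an operator with eigenvalues $\lambda_k$ and eigenspaces $E_k$ if, for each fixed $k$, in probability,
$$\hat\lambda_k/c_T\to\lambda_k,\qquad \min_{\varphi\in E_k}\|\psi_k-\varphi(x)\|_N\to0 .$$

Write $\psi\to f$ if $\|\psi-g(x)\|_N\to\|f-g\|_{L^2(\mu)}$ for all continuous $g$. For a smooth positive definite field $\mathbf a$, let $\mathcal E_\infty(f)=\int\nabla f\cdot\mathbf a\nabla f\,dx$. Given a deterministic scale $e_T$, consider three properties. Each is required to hold almost surely along some subsequence of any sequence of horizons.

- **(L)** Every sequence with $\|\psi\|_N^2+\mathcal E(\psi)/e_T$ bounded has a subsequence with $\psi\to f\in H^1$ and $\mathcal E_\infty(f)\le\liminf\mathcal E(\psi)/e_T$.
- **(U)** Every smooth $f$ is the limit of a sequence with $\limsup\mathcal E(\psi)/e_T\le\mathcal E_\infty(f)$.
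- **(M)** For a smooth $m>0$ and a deterministic $\bar m$, uniformly in $\psi$,
$$\frac1{N\bar m}\sum_i\mathbf D_{ii}\psi_i^2=\frac1N\sum_im(x_i)\psi_i^2+o\big(\|\psi\|_N^2+\mathcal E(\psi)/e_T\big).$$

**Lemma 3.2.** *Under (L) and (U), $\mathbf D-\mathbf W$ converges spectrally at scale $e_T/N$ to $-p^{-1}\nabla\cdot(\mathbf a\nabla)$. If (M) also holds, $I-\mathbf P$ converges spectrally at scale $e_T/(N\bar m)$ to $-(mp)^{-1}\nabla\cdot(\mathbf a\nabla)$.*

*Proof.* By (L) and the parallelogram law, the mutual energies of the sequences in (U) converge. Using those for the first $k+1$ eigenfunctions in the min–max principle gives $\limsup\hat\lambda_k/c_T\le\lambda_k$.

By (L), the first $k+1$ eigenvectors converge along a subsequence to orthogonal nonzero functions. On their span, the Rayleigh quotient is at most $\liminf\hat\lambda_k/c_T$. Hence the eigenvalues converge. By induction on $k$, the $k$th limit is orthogonal to the preceding eigenfunctions and has Rayleigh quotient $\lambda_k$, so it lies in $E_k$. ∎

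### 3.3 Path Estimates

Over a time $s\le1$, Girsanov's theorem and Itô's formula give the law of $\theta$ the density
$$\exp\{\tfrac12U(\theta_0)-\tfrac12U(\theta_s)+O(s)\}\tag{3.1}$$
with respect to Brownian motion with generator $\Delta$ and the same starting point. Hence a property of such a stretch holds w.o.p. if it does so for Brownian motion, and the transition density has two-sided Gaussian bounds. By Doeblin's argument, stretches separated by time $\log^2T$ agree w.o.p. with independent stationary stretches. By reversibility, all of this also holds backward in time.

Put $r=\sqrt\varepsilon\log T$ and $M=r^2/\tau\approx1$. An *edge* is a pair $\{i,j\}$ with $|x_i-x_j|\le r$, and its *lag* is $|i-j|$. With $\Gamma(z)=(1+|z|/r)^{-5/2}$, the Gaussian bound gives
$$\begin{aligned}\mathbb P_y(|x_j-z|\le r)&\le C(M/j)^{d/2}+Cr^d,\\ \sum_{j=m}^n\mathbb P_y(|x_j-z|\le r)&\lesssim(1+m)^{-1/4}\,\Gamma(y-z)+nr^d .\end{aligned}\tag{3.2}$$
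Indeed, since $d\ge5$, the terms with $j\tau\le1$ sum to $\lesssim\min\{(1+|y-z|/r)^{-3},(1+m)^{-3/2}\}$.

Call a set $S$ of samples *thin* if $\sup_z\sum_{i\in S}\Gamma(z-x_i)\le M^2\log^3T$. Let $S$ be thin and $s\ge1$, and run a new path from any point. Covering by balls of radius $r$, we find that the expected number of pairs within distance $sr$ between $S$ and steps $m,\dots,n$ of the path is
$$\lesssim s^d\big((1+m)^{-1/4}+n|S|r^d\big).\tag{3.3}$$

We use Khasminskii's lemma in the following form.

**(K)** If $0\le\xi_j\le A$ are adapted and $\mathbb E[\sum_{l>j}\xi_l\mid\mathcal F_j]\le A$ for all $j\ge0$, then $\sum_j\xi_j\lesssim A$ w.o.p.

To see this, stop each time the sum has gained $2A$. Markov's inequality then gives $\mathbb P(\sum\xi_j>3kA)\le2^{-k}$.

**Lemma 3.3.** *The following hold w.o.p.*

*(a) $|x_i-x_j|\le\sqrt{\varepsilon|i-j|}$ for all $i,j$.*

*(b) Every interval $I$ of at most $r^{-5/2}$ samples is thin.*

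*(c) Let $S\subset I$ be determined by the samples in such an interval, and let $s\ge1$. The number of pairs in $S\times I^c$ within distance $sr$ is $\lesssim s^d(1+N|S|r^d)$.*

*(d) An interval of $n$ samples has $\lesssim s^2/\tau+ns^d$ samples in any ball of radius $s\ge r$.*

*Proof.* Part (a) is a Gaussian tail bound. For (b), note that $\mathbb E_y\Gamma(x_j-z)\le C(M/j)^{5/4}+Cr^{5/2}$. Applying (K) forward and backward from $i$ bounds the sum at $z=x_i$, and a general $z$ is compared with its nearest sample. For (c), condition on $I$ and apply (3.3) and (K) to the future and the past. For (d), apply (K) to a grid of balls. ∎

By (a), consecutive samples have $K_{i,i+1}\ge c$. Thus $\max_{i,j}(\psi_i-\psi_j)^2\le CN\mathcal E(\psi)$. Pairs that are not edges have negligible weight, so they affect $\mathcal E$ and $\mathbf D$ only by factors $1+o(1)$. We drop them from now on.

Call a step $(i,i+1)$ *free* if no edge with lag in $(M^{d+1},1/\tau]$ passes over it. By (3.2), for Langevin and Brownian paths alike,
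$$\mathbb P(\text{a given step is not free})\le C\sum_{l>M^{d+1}}l\,(M/l)^{d/2}\le CM^{-1/2}\to0 .\tag{3.4}$$

## 4 Spectral Convergence of the Graph Laplacian

**Theorem 4.1.** *Suppose that Assumptions 1 and 2 hold, and let $w=1$.*

*(i) If $\beta<1/(d-2)$, then $I-\mathbf P$ converges spectrally at scale $\varepsilon/2$ to $-p^{-2}\nabla\cdot(p^2\mathbf C\nabla)$.*

*(ii) If $1/(d-2)<\beta<1/(d-4)$, then $I-\mathbf P$ converges spectrally, at a deterministic scale $c_T\approx T\varepsilon^{d/2}$, to $-p^{-1}\nabla\cdot(p^2\nabla)$. This holds for every $\mathbf C$.*

*(iii) If $\beta>1/(d-4)$, $\gamma>0$, and $f\in L^2(\mu)$ has mean zero, then in probability*
$$\sup\big\{\langle\psi,f(x)\rangle_N:\ \psi\in\operatorname{span}(\psi_k:k\le T^{1-\gamma}),\ \|\psi\|_N=1\big\}\to0 .$$

*(iv) If $\beta>2/(d-4)$, then for each $k\ge1$, in probability, $\hat\lambda_k/\hat\lambda_1\to k^2$ and $\psi_k$ is within $o(1)$ in $\|\cdot\|_N$ of $\pm(\sqrt2\cos(\pi ki/N))_{i\le N}$.*

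**Remark.** The proof is unaffected if the edge weights are multiplied by factors that tend to one uniformly. So the theorem with $\mathbf C=I$ also covers estimated distances $\hat d_{ij}$, such as modified Mahalanobis distances between observations $H(x_i)$. It suffices that, w.h.p. and uniformly, $\hat d_{ij}=(1+o(\log^{-2}T))|x_i-x_j|$ on edges and $\hat d_{ij}\ge cr$ elsewhere.

We prove (L) and (U) for general $w$, and (M) for $w=1$.

### 4.1 The Dense Phase

Here $Nr^d$ grows polynomially. Partition $\mathbb T^d$ into cubes of side $\asymp\sqrt\varepsilon/\log^2T$, and time into windows of duration $\log^2T$. By Lemma 3.3(d), each window puts $\lesssim1$ samples in a given cube. Bernstein's inequality, applied to odd and even windows separately, shows that w.o.p. every cube $Q$ holds $(1+o(1))N\mu(Q)$ samples.

Split each cube into sets of equal $\mu$-measure, one for each of its samples, and let $g$ equal $\psi_i$ on the $i$th set. Moving points within their cubes changes edge weights by factors $1+o(1)$. Therefore
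$$\mathcal E(\psi)=(1+o(1))\frac{N^2}2\iint e^{-(y-z)^\top\mathbf C^{-1}(y-z)/2\varepsilon}(g(y)-g(z))^2\sqrt{w(y)w(z)}\,\mu(dy)\mu(dz).$$

Put $\bar m=N\det(2\pi\varepsilon\mathbf C)^{1/2}$ and $e_T=N\bar m\varepsilon/2$. Divided by $e_T$, these nonlocal functionals $\Gamma$-converge in $L^2$ to $\mathcal E_\infty$ with $\mathbf a=wp^2\mathbf C$, and sequences of bounded norm and energy are precompact (Ponce, 2004; García Trillos and Slepčev, 2018). This gives (L).

For (U), take $\psi=f(x)$, so that $g=f+o(\sqrt\varepsilon)$ uniformly. For $w=1$, the cube counts also give $\mathbf D_{ii}=(1+o(1))\bar m\,p(x_i)$ uniformly, which is (M) with $m=p$. Lemma 3.2 proves (i).

### 4.2 Resistance Along the Trajectory

Given an integer $b\le1/\tau$, call an edge *short* if its lag is at most $b$, and *long* otherwise. For an interval $I$ of $|I|$ steps, let $R(I)$ be the effective resistance between its ends, using the short edges inside $I$ with conductances $K_{ij}$.

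**Lemma 4.2.** *On the event of Lemma 3.3(a), we have $R(I)\le C|I|$, and the following hold.*

*(a) If $I$ is cut into $m$ consecutive intervals $I_l$, then $0\le\sum_lR(I_l)-R(I)\le Cbm$.*

*(b) If $R(I)>Cb$, there is $u_I:I\to[0,1]$ that equals $0$ on the first $b$ steps, equals $1$ on the last $b$ steps, and has short-edge energy at most $1/(R(I)-Cb)$.*

*Moreover, $\mathbb E[R(I)\wedge C|I|]\gtrsim|I|$ for Langevin and Brownian paths.*

*Proof.* The upper bounds on $R(I)$ are the series law. The potential of the unit current rises by $R(I)$ and has energy $R(I)$. It changes by at most $C$ per step, because no edge carries more than unit current. Clipping it by $Cb$ at the top and bottom makes it constant on the first and last $b$ steps. Rescaling gives (b).

For (a), concatenate the clipped potentials of the $I_l$. Short edges across the junctions have no energy, so
$$R(I)\ge\frac{(\sum_lR(I_l)-2Cbm)_+^2}{\sum_lR(I_l)} .$$

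For the last claim, use the function that increases by one at each free step. Its energy is at most $|I|M^{3d+3}$, and its expected rise is at least $|I|/2$ by (3.4). ∎

### 4.3 The Contact Network

In Subsections 4.3–4.6 we assume $1/(d-2)<\beta<1/(d-4)$. Then $Nr^d$ and $\tau/(Nr^d)$ are both polynomially small. For small $\eta,\eta'>0$, set
$$\kappa=T^{-\eta},\qquad\delta=\kappa^{1/(1000d)},\qquad t=\delta^{-1/10},\qquad L=t^{\eta'},\qquad b=\lfloor\kappa/(Nr^d)\rfloor .$$
We take $\eta$ so small that $Nr^d$, $(\tau/(Nr^d))^{1/2}$, $r$ and $1/T$ are at most $\kappa^{100d}$. The constant $\eta'$ depends only on $d$ and is fixed in Subsection 4.5.

Cut the samples into *blocks* of length $b$. Group the blocks into *pieces* of $n_{\rm p}\approx1/(\kappa\tau)$ samples, separated by gaps of duration about $\log^2T$. A fraction $\lesssim\kappa$ of the samples lies outside the pieces, and we may treat the pieces as independent.

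Suppose that $\{i,j\}$ is an edge between two pieces, and condition on $x_i$ and $x_j$. By (3.2), applied along the larger lag, $\{i+k,j+l\}$ is an edge with probability $\lesssim(1+|k|+|l|)^{-d/2}+r^d$. Hence the expected number of edges between the two pieces is $\lesssim1$. Averaging over the positions of $i$ and $j$ in their blocks, the expected number that lie in another pair of blocks is
$$\lesssim\sum_{k,l}\frac{\min\{1,(|k|+|l|)/b\}}{(1+|k|+|l|)^{d/2}}+n_{\rm p}^2r^d\lesssim b^{-1/2}+n_{\rm p}^2r^d\le\kappa .\tag{4.1}$$

Fix a threshold $\omega$, equal to $1/b$ for the lower bound and to $\kappa^2/b$ for the upper bound. An edge is *strong* if $K_{ij}\ge\omega$. Two blocks *touch* if a strong edge joins them. Let $q$ be the probability that two independent Brownian blocks with uniform starting points touch. The second moment bound just obtained gives $q\approx b^2r^d$. Define
$$n_0=\frac{b^2}{Nq}\approx\frac1{Nr^d},\qquad h=\sqrt{n_0\tau},\qquad\nu=\frac N{n_0}.$$
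Thus $n_0$ is the typical number of steps between contacts, $h$ is the distance travelled between them, and $\nu$ is the order of their number.

**Lemma 4.3.** *There are deterministic $\rho\approx1$ and $\bar m\approx1$, independent of $\omega$, such that w.o.p.*
$$\big|R(I)-\rho|I|\big|\le\kappa^{1/5}n_0\qquad\text{whenever }|I|\le2n_0/\delta .$$
*For $w=1$, (M) holds with $m=1$ and*
$$e_T=\frac{\nu h^2}{\rho n_0}=\frac{TNq}{\rho b^2}.$$

*Proof.* By (3.1), we may take the path on $I$ to be Brownian. Cut $I$ into parts of $b_1=\lceil\kappa^{-1/2}\rceil b$ steps and a remainder. The resistances of the parts, truncated at $Cb_1$, are i.i.d. Call their mean $\rho b_1$. Lemma 4.2 gives $\rho\approx1$. The junctions and the remainder cost $\lesssim\kappa^{1/2}n_0/\delta$, and Hoeffding's inequality bounds the fluctuation by $\lesssim\kappa^{1/4}\delta^{-1/2}n_0$.

By Lemma 3.3(c), all degrees are $\lesssim1$, and $\lesssim1$ edges leave each block. For Brownian paths, the total weights inside the blocks are i.i.d. Hoeffding's inequality shows that every interval with $b_1\le|I|\le2b_1$ has total degree $(1+o(1))\bar m|I|$. Replacing $\psi$ by its means over such intervals changes it, in squared $\|\cdot\|_N$ norm, by at most $Cb_1^2\mathcal E(\psi)/N\lesssim h^2\mathcal E(\psi)/e_T$. This proves (M). ∎

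We now define the network.

- A *contact* is a pair of touching blocks in different pieces. Its *anchors* are the ends of the heaviest edge between the two blocks, and its location is the midpoint of that edge.
- The vertex set $V$ consists of the contacts that share no block with another contact. We write $x_v$ for the location of $v$.
- A *link* $e$ is an interval of $l_en_0\le2n_0/\delta$ steps between consecutive anchors of vertices $v,v'$ in one piece. Its conductance is $c_e=\sqrt{w(x_v)w(x_{v'})}/(l_e+\delta)$.

Each vertex has at most four links. Let $\mathcal D(g)=\sum_ec_e(g_v-g_{v'})^2$, and let $X$ be the continuous-time walk with rates $c_e$ and semigroup $P_s$. We write $\mathrm E_v$ for expectation over the walk alone.

Let $\mathcal J$ be the event that by time $t$ the walk makes at most $\delta^{-2}$ jumps, each of length at most $h/\delta$. The rates are $O(1/\delta)$, so on the event of Lemma 3.3(a) the probability of $\mathcal J^c$ is negligible from every vertex. Define
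$$\mathcal B(g,g')=\frac1{2t\nu h^2}\sum_v\mathrm E_v\big[(g_{X_t}-g_v)(g'_{X_t}-g'_v);\mathcal J\big].$$
This form is nonnegative, and the spectral theorem gives
$$\nu h^2\,\mathcal B(g,g)\le\min\Big\{\mathcal D(g),\ t^{-1}\sum_vg_v^2\Big\}.\tag{4.2}$$

Let $\zeta\in\mathbb R^d$ be the displacement of the walk by time $t$. Let $\chi\ge0$ be a smooth even mollifier at scale $h$, supported in the ball of radius $h$. Put
$$\Sigma(z)=\frac1{2t\nu h^2}\sum_v\mathrm E_v\Big[\zeta\zeta^\top\int_0^1\chi(z-x_v-s\zeta)\,ds;\ \mathcal J\Big].$$

**Proposition 4.4.** *W.h.p., $\|\Sigma-wp^2I\|_{L^2(\mathbb T^d)}\le t^{-1/2}$.*

The proof is in Appendix A. From now on $\mathbf a=wp^2I$.

Let $\phi\in H^1$ and $f\in C^2$. The increment of $\chi*\phi$ along $\zeta$ equals
$$\int\zeta\cdot\nabla\phi(z)\int_0^1\chi(z-x_v-s\zeta)\,ds\,dz .$$
For $z$ in the support of this integrand, the increment of $f$ on $\mathcal J$ is $\zeta\cdot\nabla f(z)+O(\delta^{-3}h|\zeta|\,\|\nabla f\|_{C^1})$. Proposition 4.4 therefore gives, for all $\phi$ and $f$ simultaneously,
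$$\begin{aligned}|\mathcal B(\chi*\phi,f)-\mathcal E_\infty(\phi,f)|&\le Ct^{-1/2}\|\nabla\phi\|_2\|\nabla f\|_{C^1},\\|\mathcal B(f,f)-\mathcal E_\infty(f)|&\le Ct^{-1/2}\|\nabla f\|_{C^1}^2 .\end{aligned}\tag{4.3}$$

### 4.4 A Poincaré Inequality

For $\psi\in\mathbb R^N$ and $v\in V$, let $\psi_v$ be the mean of $\psi$ at the two anchors of $v$.

**Proposition 4.5.** *W.o.p., for every $\psi$ there is $\phi\in H^1(\mathbb T^d)$ such that*
$$\|\nabla\phi\|_2^2+\frac1{h^2}\|\psi-(\chi*\phi)(x)\|_N^2+\frac1{\nu h^2}\sum_v\big(\psi_v-(\chi*\phi)(x_v)\big)^2\le L^5\,\frac{\mathcal E(\psi)}{e_T}.$$

*Proof.* Cut the trajectory into *strands* of $n_1=\lceil Ln_0\rceil$ steps, and the torus into cubes $Q$ of side $\asymp h_1=\sqrt{n_1\tau}$. Two strands *meet* if they contain samples within $\sqrt\varepsilon$ of each other. By Lemma 3.3(c), each strand meets at most $L_1\approx L$ others.

Let $A_Q$ be the set of even strands that start in $Q$, and $A_Q^*$ the union of these sets over $Q$ and its neighbors. Let $B_Q$ be the set of odd strands that start and end in $Q$. Put
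$$m_1=Th_1^{d-2},\qquad q_1=n_1^2r^d/h_1^d .$$
Then $m_1q_1\approx L$ and $m_1\gtrsim n_1^{1/2}$.

*Counting.* From any starting point, the expected number of members of $A_Q$ in the next unit of time lies between $ch_1^{d-2}$ and $C$. By the strong Markov property, there is one with probability at least $c'h_1^{d-2}$. The same holds for $B_Q$. Binomial domination and (K) give $|A_Q|\approx|B_Q|\approx m_1$ w.o.p.

*Hitting.* Condition on the even strands and on all strand endpoints. The odd strands are then independent bridges. For $\alpha\in A_Q^*$, the first $n_1/M$ samples of $\alpha$ form a thin set $S_\alpha$ within $Ch_1$ of $Q$.

Start an unconditioned path within $Ch_1$ of $Q$. Count the pairs within distance $\sqrt\varepsilon$ between $S_\alpha$ and steps $n_1/8,\dots,n_1/4$ of the path. This count has mean $\gtrsim q_1$. By (3.3), its conditional mean given that it is positive is $\lesssim1$. So it is positive with probability $\gtrsim q_1$.

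Applying this twice, the path visits the $\sqrt\varepsilon$-neighborhoods of $S_\alpha$ and then $S_{\alpha'}$ within $n_1/2$ steps with probability $\gtrsim q_1^2$. At the second visit it is within $Ch_1$ of $Q$. Up to that time, a bridge with both ends in $Q$ therefore has density at least $c$ relative to the unconditioned path. So each $\sigma\in B_Q$ meets any two given members of $A_Q^*$ with probability $\gtrsim q_1^2$.

*Expansion.* Let $Y_\sigma$ be the Laplacian of the complete graph on the members of $A_Q^*$ that $\sigma$ meets. Set $Y_\sigma=0$ if there are more than $L_1$ of them, an event whose conditional probability is w.o.p. negligible. The $Y_\sigma$ are independent and $0\preceq Y_\sigma\preceq L_1I$. On the orthogonal complement of the constants, the least eigenvalue $\lambda$ of $\sum\mathbb EY_\sigma$ is $\gtrsim m_1^2q_1^2\approx L^2$.

By the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1), the least eigenvalue of $\sum Y_\sigma$ there is below $\lambda/2$ with probability at most $Ne^{-\lambda/(8L_1)}$, which is negligible.

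Let $u_\alpha$ be the value of $\psi$ at the start of $\alpha$, and $c_Q$ the mean of $u$ on $A_Q^*$. We obtain
$$\sum_Q\sum_{\alpha\in A_Q^*}(u_\alpha-c_Q)^2\le L_1\sum_{\alpha\text{ meets }\sigma}(u_\alpha-u_\sigma)^2\le CL_1^2n_1\mathcal E(\psi)\lesssim L^3n_0\mathcal E(\psi).\tag{4.4}$$
The middle inequality is Cauchy–Schwarz along the two strands and an edge joining them.

*Interpolation.* Adjacent cubes have $|A_Q^*\cap A_{Q'}^*|\gtrsim m_1$. Hence $m_1\sum_{Q\sim Q'}(c_Q-c_{Q'})^2$ also obeys the bound (4.4). Let $\phi$ interpolate the $c_Q$ by a Lipschitz partition of unity. Then
$$\|\nabla\phi\|_2^2\le Ch_1^{d-2}\sum_{Q\sim Q'}(c_Q-c_{Q'})^2\lesssim L^3\mathcal E(\psi)/e_T .$$

Every sample is within $3n_1$ steps, and hence within distance $\lesssim h_1$, of the start of an even strand. Combining this with (4.4) and $|A_Q|\lesssim m_1$ gives
$$\sum_{\text{strands}}\ \max_{i\in\text{strand}}\ \max_{|z-x_i|\le r}\big(\psi_i-(\chi*\phi)(z)\big)^2\lesssim L^3n_0\mathcal E(\psi)\approx L^3\nu h^2\,\mathcal E(\psi)/e_T .$$
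Each strand contains $\lesssim Ln_0$ samples and $\lesssim L$ anchors. The claim follows. ∎

### 4.5 The Lower Bound

Take $\omega=1/b$. Assign to each link its short edges and a quarter of the energy of each of its two anchor edges. The series resistance of the link is then at most $R(e)+2b\le\rho n_0(l_e+\delta)$. With (4.2), this gives
$$(1+o(1))\,\mathcal E(\psi)/e_T\ge\mathcal D(\psi)/(\nu h^2)\ge\mathcal B(\psi,\psi).\tag{4.5}$$

Suppose that $\|\psi\|_N^2+\mathcal E(\psi)/e_T$ is bounded, and take $\phi$ from Proposition 4.5. Let $\mathcal H$ be the span of the eigenfunctions of $\mathcal E_\infty$ in $L^2(\mu)$ with eigenvalues at most $L^6$. Let $f$ be the projection of $\phi$ onto $\mathcal H$. Then
$$\|f-\phi\|_2^2\le C/L,\qquad\mathcal E_\infty(\phi,f)=\mathcal E_\infty(f)\le CL^5,\qquad\|\nabla f\|_{C^1}\le L^{C_d},$$
the last by elliptic regularity.

Choose $\eta'$ small enough that $t^{-1/2}$ absorbs all these powers of $L$. By (4.2), $\mathcal B(\psi-\chi*\phi,\psi-\chi*\phi)\le CL^5/t$. Cauchy–Schwarz and (4.3) now give
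$$\mathcal B(\psi,\psi)\ge2\mathcal B(\psi,f)-\mathcal B(f,f)=\mathcal E_\infty(f)-o(1).\tag{4.6}$$

By Lemma 3.3(d) and Jensen's inequality, $\|(\chi*g)(x)\|_N\lesssim\|g\|_2$ for every $g$. Taking $g=\phi-f$ shows that $\|\psi-f(x)\|_N\to0$.

An empirical average of $g$ has variance at most $C\|g\|_\infty^2/T$. The dimension of $\mathcal H$ and the suprema of its normalized eigenfunctions are at most $L^{C_d}$. So w.h.p. the empirical and $L^2(\mu)$ norms agree on $\mathcal H$ up to a factor $1+o(1)$.

By (4.5) and (4.6), the functions $f$ are therefore bounded in $H^1$. Rellich's theorem and lower semicontinuity give (L).

### 4.6 The Upper Bound

Take $\omega=\kappa^2/b$ and fix a smooth $f$.

*Step 1: a test function on the network.* Put $f_v=f(x_v)$ and $g=P_{t/2}f$. Since $\lambda e^{-t\lambda}\le(1-e^{-t\lambda})/t$, (4.3) gives
$$\mathcal D(g)\le\nu h^2(\mathcal E_\infty(f)+o(1)).\tag{4.7}$$

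By Lemma 3.3, $|V|\lesssim\nu$, and each link contributes $\lesssim h^2$ to $\mathcal D(f)$. Thus $\sum(g_v-f_v)^2\le t\mathcal D(f)\lesssim t\nu h^2$. Clip $g_v$ to $[f_v-th,f_v+th]$. This changes $\lesssim\nu/t$ values, and each new increment is at most the larger of those of $f$ and $g$. So (4.7) remains true.

*Step 2: exceptional places.* Mark the ends of all long strong edges. Add artificial marks at $1$, at $N$, at the ends of the pieces, and at the multiples of $\lfloor n_0/\delta\rfloor$. Call a mark *regular* if all of the following hold:

- it is not artificial;
- its long strong edges all join different pieces;
- no other contact has a block within $\sqrt\delta\,n_0$ steps of either block of its contact.

A regular mark belongs to exactly one vertex.

W.h.p. there are $\lesssim\sqrt\delta\,\nu$ irregular marks. Indeed, there are $\lesssim\delta\nu$ artificial ones. By (3.2), the expected number of long edges that do not join different pieces is $\lesssim Nb^{-3/2}+Nn_{\rm p}r^d+\kappa N^2r^d\lesssim\kappa\nu$. The expected number of edges with a nearby second contact is $\lesssim\kappa\nu$ if that contact joins the same two pieces, by (4.1). If it involves a third piece, the expected number is $\lesssim\sqrt\delta\,n_0N^3r^{2d}\approx\sqrt\delta\,\nu$.

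Next, w.o.p. every interval $I$ of $n_0$ steps meets $\lesssim1$ long edges. For edges leaving $I$, this is Lemma 3.3(c). For edges inside $I$, apply (K) to the number of long edges from $j$ to earlier samples of $I$, stopping if those samples cease to be thin. By (3.2) and (3.3), the conditional mean of the remaining sum is $\lesssim1+n_0b^{-3/2}\lesssim1$.

Let $n_2=\lceil\delta^{1/4}n_0\rceil$. A *run* is a maximal sequence of marks with successive gaps at most $3n_2$. It contains $\lesssim1$ marks and spans $\lesssim n_2$ steps. A *cluster* is a maximal family of runs connected by long strong edges.

We claim that w.h.p. every cluster contains boundedly many runs. A cluster with at least $m$ runs yields $m$ intervals connected by a tree of edges. We may take their ends in $n_2\mathbb Z$, their lengths $\lesssim n_2$, and their gaps $s_l\ge n_2$. Their joint law is at most $\prod_lC(s_l\tau\wedge1)^{-d/2}$ times the law of independent stationary intervals. Under the latter, removing leaves shows that the tree has probability $\lesssim(n_2^2r^d)^{m-1}$. Summing over the intervals gives
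$$\lesssim N\big(n_2^{2-d/2}+Nn_2r^d\big)^{m-1}\lesssim N\delta^{(m-1)/4},$$
which tends to zero for a large fixed $m$.

So every cluster has $\lesssim1$ marks and spatial diameter at most $h$. Call a cluster *bad* if it contains an irregular mark, and *good* otherwise.

*Step 3: extension to all samples.* At a mark in a good cluster, set $\psi=g_v$, where $v$ is its vertex. On each bad cluster, set $\psi$ equal to the value of $f$ at one of its marks. Between consecutive marks with equal values, let $\psi$ be constant.

If the values differ, the interval $I$ between the marks has $\sqrt\delta\,n_0\le|I|\le n_0/\delta$. Then $R(I)-Cb=(1+o(1))\rho|I|$, and we interpolate using $u_I$ from Lemma 4.2. The resulting vector satisfies $\max_i|\psi_i-f(x_i)|\le h/\delta$, so $\psi\to f$.

Its energy has four parts.

- Long strong edges, and short edges passing over a mark, contribute nothing.
- The other long edges number $\lesssim\nu$ and have weight $\lesssim\kappa/n_0$. They contribute $\lesssim\kappa\delta^{-2}e_T=o(e_T)$.
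- There are $\lesssim\sqrt\delta\,\nu$ nonconstant intervals with an end in a bad cluster. Each has $|I|\ge n_2$ and squared increment $\lesssim h^2(t^2+|I|/n_0)$. They contribute $\lesssim t^2\delta^{1/4}e_T=o(e_T)$.
- Each remaining nonconstant interval corresponds to a distinct link $e$, with $|I|=(1+o(1))(l_e+\delta)n_0$. They contribute at most $(1+o(1))\mathcal D(g)/(\rho n_0)$.

Together with (4.7), this proves (U).

*Step 4: matching the scales.* We have proved (L) at the scale $e_T^-$ given by $\omega=1/b$, and (U) at the scale $e_T^+$ given by $\omega=\kappa^2/b$. Their ratio is the ratio of the two values of $q$.

Now $q=\mathbb E\operatorname{Vol}(A+O)$, where $A$ is the difference set of the two blocks and $O$ is the ellipsoid defining strong edges. For $s\ge1$ we have $\operatorname{Vol}(A+sO)\le s^d\operatorname{Vol}(A+O)$. This is Kneser's inequality, and it holds because Voronoi cells are star-shaped about their centers. Hence
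$$1\le\frac{e_T^+}{e_T^-}\le\Big(\frac{\log(b/\kappa^2)}{\log b}\Big)^{d/2}\le1+C\eta .$$

Apply (L) with $\eta_1$ and (U) with $\eta_2$ to a nonconstant $f$. This gives $\limsup e_T^-(\eta_1)/e_T^-(\eta_2)\le1+C\eta_2$. A diagonal choice then produces a single scale $e_T$ with $\limsup|e_T/e_T^-(\eta)-1|\le C\eta$ along a sequence $\eta\downarrow0$.

Properties (L), (U) and (M) all hold at this scale, with $\mathbf a=wp^2I$ and $m=1$. Since $e_T/(N\bar m)\approx Tr^d$, Lemma 3.2 proves (ii).

### 4.7 The Blind and Temporal Phases

*Proof of (iii).* Choose $0<\eta<\min(\gamma,1)$ so that $T^{1+\eta}r^{d-4}$ is polynomially small. Cut the trajectory into intervals of $n=\lceil T^\eta/\tau\rceil$ steps. By (3.2) and (3.4), a given interval w.h.p. meets no edge of lag above $1/\tau$ and has at least $n/2$ free steps. So w.h.p. at least half of the intervals have both properties.

On each such interval, take the function that rises by one at each of the first $\lfloor n/4\rfloor$ free steps and then descends in the same way. It has energy $\lesssim n$ and sum of squares at least $cn^3$. These functions have disjoint supports, and all degrees are $\approx1$. By min–max, every $\psi$ in the stated span satisfies $\mathcal E(\psi)\lesssim n^{-2}\sum\psi_i^2$.

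Let $\Pi$ average over windows of duration $T^{\eta/2}$. The edges between consecutive samples give $\|\psi-\Pi\psi\|_N^2\lesssim T^{-\eta}\|\psi\|_N^2$. The spectral gap of $\mathscr L$ gives $\mathbb E\|\Pi f(x)\|_N^2\to0$. These two bounds prove (iii).

*Proof of (iv).* Now $N^2r^d\to0$, so with $b=\lfloor1/\tau\rfloor$ all edges are w.h.p. short. Cut time into parts of duration $T^{1/2}$, and group them into intervals $I$ of duration $T^{3/4}$. Apply Hoeffding's inequality separately to the odd and even parts, and use Lemma 4.2. Every $I$ then has resistance $(1+o(1))\rho'|I|$ and total degree $(1+o(1))\bar m'|I|$, for deterministic $\rho',\bar m'\approx1$.

The energy of any $\psi$ is at least the sum over $I$ of its squared increment divided by $R(I)$. Interpolation by $u_I$ attains this up to a factor $1+o(1)$. A vector of energy $\lesssim1/N$ is within $o(1)$ in $\|\cdot\|_N$ of the linear interpolation of its values at the ends of the intervals.

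These are (L), (U) and (M) for the form $\int_0^1f'^2$, with $x_i$ replaced by $i/N$ and $e_T=1/(\rho'N)$. The proof of Lemma 3.2 gives convergence to the Neumann spectrum on $[0,1]$. This completes the proof of Theorem 4.1. ∎

## 5 Application to Dynamic Factor Modeling

The state-space model of BCS requires the eigenvalues $\lambda_k$ of $-\mathscr L$ and the lifting coefficients $\langle H,\varphi_k\rangle_\mu$ of an observable $H\in L^2(\mu)$.

Unless $p$ is constant, neither limit in Theorem 4.1 is a multiple of $\mathscr L$. In the dense phase, row normalization doubles the potential, as is known for independent samples (Coifman and Lafon, 2006). The usual correction divides by square roots of the degrees. In the sparse phase, however, Lemma 4.3 shows that the degrees no longer estimate $p$.

Instead, take any positive estimator with $\sup|\hat p-p|\to0$ in probability. By the cube counts of Subsection 4.1, a kernel density estimate of width $T^{-1/d}$ from a suitably spaced record will do. Use the weights $\mathbf W_{ij}=K_{ij}/\sqrt{\hat p(x_i)\hat p(x_j)}$ and do not normalize the rows.

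**Theorem 5.1.** *Suppose that Assumptions 1 and 2 hold. Let $1/(d-2)<\beta<1/(d-4)$ with any $\mathbf C$, or let $\beta<1/(d-2)$ with $\mathbf C=I$. Then $\mathbf D-\mathbf W$ converges spectrally to $-\mathscr L$. With $j=\lfloor1/\tau\rfloor$,*
$$\frac1N\sum_{i\le N-j}\psi_k(i)\,\psi_k(i+j)\to e^{-\lambda_k}$$
*in probability. If $\lambda_k$ is simple, then $\langle H(x),\psi_k\rangle_N\to\langle H,\varphi_k\rangle_\mu$ up to sign. If $\beta>1/(d-4)$, the conclusion of Theorem 4.1(iii) holds instead.*

*Proof.* Up to a factor $1+o(1)$, the energy is the one with $w=1/p$. In both phases we proved (L) and (U) with $\mathbf a=pI$, and $p^{-1}\nabla\cdot(p\nabla)=\mathscr L$. Lemma 3.2 gives spectral convergence.

In the two empirical averages, replace $\psi_k$ by its approximation from the finite-dimensional space $E_k$ and apply the law of large numbers. The proof of (iii) applies unchanged with bounded weights and unit masses. ∎

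The autocorrelation formula recovers $\lambda_k$ without knowledge of the scale $c_T$, or of which of the two phases the data lie in.

## 6 Conclusions

On a densely sampled Langevin trajectory, diffusion coordinates converge to eigenfunctions on the latent space far below the connectivity threshold for independent data. The limiting operator changes at width $T^{-1/(d-2)}$, and learning stops at width $T^{-1/(d-4)}$.

We have assumed a compact flat latent space and a sampling step matched to the kernel. We have not treated the critical exponents themselves. Nor have we treated $d\le4$, where the trajectory meets itself on every scale and the wire picture fails.

## Appendix A. Mean Square Displacement on the Contact Network

We prove Proposition 4.4. We work with $N_{\rm p}\approx\kappa T$ independent pieces and show that, uniformly in $z$,
$$\mathbb E|\Sigma(z)-w(z)p(z)^2I|^2\le Ct^{-2}.\tag{A.1}$$
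Integration and Markov's inequality then give the proposition. Fix $z$, and abbreviate $p=p(z)$ and $w=w(z)$.

### A.1 The Walk on the Tree

Give the edges of the four-regular tree independent exponential lengths $l_e$ of rate $p$. Given the lengths, attach independent displacements with law $\mathcal N(0,2h^2l_eI)$. Run the walk from the root with rates $w/(l_e+\delta)$. If $S_t$ is its distance from the root, its displacement $\zeta$ is conditionally $\mathcal N(0,2h^2S_tI)$.

Away from the root, the generator maps the distance to $w\sum_e\pm l_e/(l_e+\delta)$, with three plus signs and one minus sign. Since the rates are symmetric, the four lengths seen by the walk have the same law at all times. Also $\mathbb E[\delta/(l_e+\delta)]\le C\delta\log(1/\delta)\le C/t$.

The expected total time at the root is the mean resistance to infinity, which is finite by the uniform flow. Dynkin's formula gives $\mathbb ES_t=2wt+O(1)$, and so
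$$\mathbb E[\zeta\zeta^\top]=4wth^2\,(1+O(1/t))\,I .\tag{A.2}$$

### A.2 The Mean

Only vertices within $2\delta^{-3}h$ of $z$ contribute to $\Sigma(z)$. There are $\frac12(N/b)^2(1+O(\sqrt\kappa))$ pairs of blocks in different pieces, and for Brownian blocks the location of a contact is uniform. By (3.1), up to negligible mass, the intensity of contacts in this ball is
$$\tfrac12\nu p^2(1+O(\sqrt\kappa))\,dy .\tag{A.3}$$

Choose a pair of blocks uniformly, and condition it to be a contact located at a point $y$ of the ball. We will couple the walk from this root with a tree walk independent of $y$. Outside an event of probability $\kappa^{1/8}$, the root will be a vertex, $\mathcal J$ will hold, and the two displacements will differ by at most $\kappa^{1/8}h$.

*Step 1: exploration.* To *scan* a block is to reveal all unrevealed pieces that touch it. First scan the two root blocks. When the walk visits a new vertex, scan outward along each of its unexplored arms until a piece is found. Then scan the block by which that piece is attached.

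In the *ideal* exploration, each scan of a block $B$ instead returns an independent Poisson process of pieces with a distinguished block. Its intensity is $N_{\rm p}$ times the law of a piece, summed over the choice of distinguished block, and restricted to the event that this block touches $B$. The total mass is at most $CNbr^d\le C\kappa$.

Declare failure, and stop, if any of the following occurs.

1. A scan returns two or more pieces, or the scan of a root block or an attaching block returns a piece.
2. An arm exceeds $n_0/\delta$ steps or reaches the end of its piece, or $\mathcal J$ is violated.
3. The revealed pieces have a contact other than the root and the attachments.

Without failure, the exploration describes the actual network at all visited vertices. It reveals $m\le C\delta^{-2}$ new pieces and scans at most $C\delta^{-3}n_0$ samples, with total intensity $\Lambda\lesssim\delta^{-3}$.

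Relative to the product law of the new pieces, such an outcome has ideal density $N_{\rm p}^me^{-\Lambda}$. Its true density is at least $(N_{\rm p}-m-2)^m(1-\Lambda/N_{\rm p})^{N_{\rm p}}$. The ratio is at least $1-\kappa$. So the two explorations differ in total variation by at most $\kappa$ plus the ideal probability of failure.

We now work with the ideal exploration. The law of any two revealed pieces is at most $T^C$ times that of two independent pieces. Consequently, properties of one or two pieces that hold w.o.p. remain valid.

*Step 2: comparison with the tree.* Given its distinguished block, a piece consists of two independent Langevin rays, and the position of that block within the piece is uniform. We use at most $\delta^{-4}n_0$ steps of each ray. So the probability of reaching the end of a piece is at most $\kappa$. By (3.1), the increments of each ray may be taken to be Brownian, at a cost of $O(\delta^{-2}h)$ in probability.

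Let $q(B)$ be the probability that a uniformly started Brownian block touches $B$. By (3.1), up to a negligible term, the scan of $B$ has intensity $(N/b)\,p\,q(B)(1+O(\sqrt\kappa))$. Along a Brownian ray, the variables $(N/b)q(B)$ are i.i.d., bounded by $C\kappa$, and have mean $b/n_0$. By Hoeffding's inequality, w.o.p. the first $j$ blocks have cumulative intensity
$$p\,jb/n_0+O(\kappa^{1/3})\qquad\text{for all }jb\le\delta^{-4}n_0 .$$

Generate the returns on each ray by an independent unit Poisson process run with this clock. The Poisson points, divided by $p$, and the Brownian rays define the tree of Subsection A.1, independently of $y$.

The explored lengths differ from those of the tree by $O(\kappa^{1/3})$. Blocks have diameter $\lesssim\sqrt\kappa\,h$, so Brownian continuity shows that each link displacement differs by at most $\kappa^{1/7}h$. The jump rates differ by $O(\kappa^{1/3}\delta^{-2})$. Hence the two walks make the same jumps except with probability $O(t\kappa^{1/3}\delta^{-2})$. Failures of the first two kinds have probability $\lesssim\kappa\delta^{-3}$.

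*Step 3: extra contacts.* For the two root pieces, an extra contact has probability $\lesssim\kappa$, by (4.1) and $q\approx b^2r^d$.

For the other pieces, put $s=\lceil\kappa^{-8}\rceil$. Call a revealed sample *crowded* if it is within $3r\sqrt s$ of a revealed sample in another block. By Lemma 3.3(c), each block has $\lesssim\delta^{-2}s^{d/2}$ crowded samples.

Suppose that a new piece, attached by an edge $\{i,j\}$ with $i$ in the scanned block, makes an extra contact. By Lemma 3.3(a), one of the following must hold:

- $i$ is crowded;
- $j$ is within $s$ steps of an end of its block;
- the piece comes within $r$ of a revealed sample more than $s$ steps away from $j$.

Each scanned sample has intensity $\lesssim1/n_0$ of attaching edges. Using (3.3) for the third possibility, the total probability is
$$\lesssim\delta^{-3}\Big(\frac{\delta^{-2}s^{d/2}}b+\frac sb+\delta^{-2}\big(s^{-1/4}+n_{\rm p}^2r^d\big)\Big)\le\kappa .$$
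This completes the coupling.

For $|\zeta|\le2\delta^{-3}h$, the integrand defining $\Sigma(z)$ is bounded by $C\delta^{-6}h^{2-d}$ and is $C\delta^{-6}h^{1-d}$-Lipschitz in $\zeta$. Replacing the true walk by the tree walk therefore changes $\mathbb E\Sigma(z)$ by at most $C\delta^{-3d-6}\kappa^{1/8}\le1/t$. For the tree walk, integration over $y$ removes the mollifier, up to a negligible error. By (A.2) and (A.3),
$$\mathbb E\Sigma(z)=\frac{\tfrac12\nu p^2\cdot4wth^2}{2t\nu h^2}\,I+O(1/t)=wp^2I+O(1/t).$$

### A.3 The Variance

Let $\Sigma^{(k)}$ be computed without piece $k$. Let $Z_k$ count the edges between that piece and the others that lie within $5\delta^{-3}h$ of $z$. Then
$$\sum_k\mathbb EZ_k\le CN^2r^d(\delta^{-3}h)^d\lesssim\delta^{-3d}\nu h^d .$$
By Lemma 3.3(d), the piece has w.o.p. $\lesssim\delta^{-6}n_0$ samples in this ball. Lemma 3.3(c) then gives $Z_k\lesssim\delta^{-6}$ w.o.p.

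Walks that contribute to $\Sigma(z)$ stay within $4\delta^{-3}h$ of $z$. In that region, removing piece $k$ adds, removes, or changes the links of a set $S$ of at most $CZ_k$ vertices. Counting measure is invariant for the walk, and the rates are $O(1/\delta)$. So in either network,
$$\sum_v\mathrm P_v(X\text{ visits }S\text{ by time }t)\le C|S|t/\delta .$$
Coupling the two walks until they visit $S$ gives, w.o.p.,
$$|\Sigma(z)-\Sigma^{(k)}(z)|\le\frac{C\delta^{-7}Z_k}{\nu h^d}.$$

Both matrices are always bounded by a power of $T$. The Efron–Stein inequality therefore yields
$$\operatorname{Var}\Sigma(z)\le\sum_k\mathbb E|\Sigma(z)-\Sigma^{(k)}(z)|^2\lesssim\frac{\delta^{-3d-20}}{\nu h^d}.$$
Finally, $\nu h^d\approx n_0^{(d-4)/2}\gtrsim\kappa^{-50d}$, so the variance is at most $t^{-2}$. This proves (A.1). ∎
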